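\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\def\P{\mathbb P}
\def\E{\mathbb E}
\def\var{\mathrm{Var}}
\def\ii{\mathrm{i}}
\def\eps{\varepsilon}
\def\la{\lambda}
\def\dto{\stackrel{d}{\to}}
\def\Pois{\mathrm{Pois}}
\def\Norm{\mathrm{Norm}}
\def\ID{\mathrm{ID}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{All limit laws of Pearson's chi-square statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find all null limit laws of Pearson's statistic when the number of classes $m_n$, their probabilities and the normalization depend arbitrarily on the sample size $n$. They are the infinitely divisible laws and, up to location and scale, the laws of a chi-square variable plus a series of squared standardized Poisson variables. For the usual normalization and $n/\sqrt{m_n}\to\la\in[0,\infty]$, we give a necessary and sufficient condition for convergence and the exact class of limits for each $\la$. No moment conditions are imposed. The general convergence criterion also covers all alternatives that satisfy a negligibility condition on single classes.
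\end{abstract}

\section{Preliminaries}

The goodness-of-fit statistic of \citet{pearson} is often computed from tables with many classes of very unequal probabilities. Its distribution may then be far from both the chi-square law and the normal law. In this note we determine which other laws can appear, and when.

For each $n$ let $p_n$ be a probability vector on $\{1,\ldots,m_n\}$ with positive entries, and let $X_{n,1},\ldots,X_{n,n}$ be iid with a law $q_n$ on the same set. The \emph{null hypothesis} is $q_n=p_n$. We usually drop the index $n$, and write the entries of a vector as $p_i$ or $p(i)$. If $N_i$ is the number of observations in class $i$, then
\[
\chi_n^2=\sum_{i=1}^m\frac{(N_i-np_i)^2}{np_i}=\frac{S_n+U_n}{n}-n,
\]
where
\[
S_n=\sum_{k=1}^n\frac1{p(X_k)},\qquad U_n=\sum_{i=1}^m\frac{N_i(N_i-1)}{p_i}.
\]
Thus $S_n$ is a sum of iid variables and $U_n$ is a weighted count of ties. Under the null hypothesis they are uncorrelated, and
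\begin{equation}\label{moments}
\E S_n=nm,\qquad \E U_n=n(n-1),\qquad \var\,U_n=2n(n-1)(m-1).
\end{equation}

Our starting point is the theorem of \citet{rw}. Put $G_0=0$, $G_\infty\sim\Norm(0,1)$ and
\[
G_\la=\frac{\sqrt2}{\la}Z-\frac{\la}{\sqrt2},\qquad Z\sim\Pois(\la^2/2),\quad 0<\la<\infty .
\]
They proved that under the null hypothesis, if $m\to\infty$ and $n/\sqrt m\to\la$, then
\begin{equation}\label{rwlimit}
\frac{\chi_n^2-m}{\sqrt{2m}}\dto G_\la ,
\end{equation}
provided that
\begin{equation}
\var\,W_n=\frac{\var\,(1/p(X_1))}{2mn}\to0,\qquad\text{where}\quad W_n=\frac{S_n-nm}{n\sqrt{2m}}. \tag{C}
\end{equation}
For $\la=\infty$ they also assumed that $\E\,(mp(X_1))^{-1-\delta}$ is bounded for some $\delta>0$. They left open the case in which $\var\,W_n$ has a finite positive limit.

We remove both assumptions and allow any normalization. Theorem~\ref{thm:crit} is a necessary and sufficient condition for the convergence of $(\chi_n^2-a_n)/b_n$, valid also under alternatives. Under the null hypothesis it applies whenever $b_n\to\infty$. Theorem~\ref{thm:usual} shows that the left side of \eqref{rwlimit} converges exactly when $W_n$ does, and it lists all the limits. In particular it settles the open case. Theorem~\ref{thm:all} lists the null limit laws with no assumption at all. Section~3 contains exact conditions for asymptotic normality, examples and a comparison with earlier work. Auxiliary facts are collected in the appendices.

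Limits are taken as $n\to\infty$, and all our results hold equally along subsequences. We put $\tau(y)=\max(-1,\min(y,1))$ and write $\ID(\gamma,s^2,\Pi)$ for the infinitely divisible law with characteristic function
\[
\exp\Big\{\ii\gamma t-\frac{s^2t^2}{2}+\int\big(e^{\ii ty}-1-\ii t\tau(y)\big)\,\Pi(dy)\Big\}.
\]

\section{Infinitely divisible and exceptional asymptotics}

We begin with arbitrary $p$, $q$ and arbitrary constants $a_n\in\mathbb R$, $b_n>0$. Define
\[
\mu_i=nq_i,\qquad w_i=\frac1{np_ib_n},\qquad u_i=\mu_i\min(w_i,\tfrac12),\qquad \bar u=\sum_iq_iu_i,\qquad \ell_i=w_i+2(u_i-\bar u).
\]
The only assumption of the first theorem is the negligibility condition
\begin{equation}
\eta_n:=\max_iu_i=\max_i\,\min\Big(\frac{q_i}{b_np_i},\frac{nq_i}2\Big)\to0. \tag{N}
\end{equation}
It holds if $\max_iq_i/p_i=o(b_n)$. Under the null hypothesis it says that $\min(b_n^{-1},\,n\max_ip_i)\to0$.

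Let $P_i\sim\Pois(\mu_i^2/2)$ be independent of each other and of the sample. We will compare
\[
T_n=\frac{\chi_n^2+n}{b_n}=\sum_iw_iN_i^2\qquad\text{with}\qquad T_n^*=\sum_{k=1}^n\ell(X_k)+\sum_i2w_iP_i .
\]
Let $c_n$ be any root of $\sum_iq_i\tau(\ell_i-c)=0$. This is the location functional of \citet{huber}, and it exists by continuity. Finally, set
\[
\nu_n=\sum_i\mu_i\,\delta_{\ell_i-c_n}+\sum_i\frac{\mu_i^2}{2}\,\delta_{2w_i},\qquad
\gamma_n=n(c_n+\bar u)-\frac{a_n+n}{b_n}.
\]

\begin{theorem}\label{thm:crit}
Assume \emph{(N)}. For any probability law $F$ the following are equivalent.
\begin{enumerate}
\item[(i)] $(\chi_n^2-a_n)/b_n\dto F$.
\item[(ii)] $T_n^*-(a_n+n)/b_n\dto F$.
\item[(iii)] $F=\ID(\gamma,s^2,\Pi)$, where
\begin{equation}\label{triplet}
\gamma_n\to\gamma,\qquad \int\tau^2d\nu_n\to s^2+\int\tau^2d\Pi,\qquad \int f\,d\nu_n\to\int f\,d\Pi
\end{equation}
for every bounded continuous $f$ that vanishes near $0$.
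\end{enumerate}
Under the null hypothesis the same is true with $w_i$ in place of $\ell_i$ in the definitions of $T_n^*$, $c_n$ and $\nu_n$.
\end{theorem}

\begin{proof}
Put $y_i=\ell_i-c_n$ and
\[
V_n=\inf_c\sum_i\mu_i\tau^2(\ell_i-c)+2\sum_iu_i^2 .
\]
Since $2u_i^2=\frac12\mu_i^2\tau^2(2w_i)$, we have $V_n\le\int\tau^2d\nu_n$. By Lemma~\ref{lem:iid}(a), if $V_n$ is bounded then so is $\int\tau^2d\nu_n$. In Steps 1 and 2 we show that (N) and $V_n=O(1)$ imply, for each $t$,
\begin{equation}\label{cf}
\E e^{\ii tT_n}=e^{\psi_n(t)}+o(1),\qquad \E e^{\ii tT_n^*}=e^{\psi_n(t)}+o(1),
\end{equation}
where $\psi_n(t)=\ii tnc_n+\int(e^{\ii ty}-1)\,\nu_n(dy)$. Tightness is not assumed in these two steps, and this is what makes Step 3 possible.

\emph{Step 1: Poisson sample size.} Extend the sample to an infinite iid sequence, and let $N_i(r)$ be the counts of its first $r$ terms. Put
\[
g_i(k)=w_ik(k-1)-2u_i(k-\mu_i),\qquad \Lambda(r)=\sum_{k=1}^ry(X_k)+\sum_ig_i(N_i(r)),
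\]
so that $T_n=nc_n+\Lambda(n)$. Let $K\sim\Pois(n)$ be independent of the sequence. We claim that $\Lambda(K)-\Lambda(n)\to0$ in probability. Since $(K-n)/\sqrt n$ is tight, it is enough to prove this for $\Lambda(r')-\Lambda(r)$, where $r\le r'$ are deterministic sequences of the form $n+O(\sqrt n)$.

The increment of $\sum y(X_k)$ tends to zero by Lemma~\ref{lem:iid}(b). If $X_{k+1}=i$, this observation adds $2(w_iN_i(k)-u_i)$ to the second sum in $\Lambda$. We must add these terms over the $O(\sqrt n)$ indices $r\le k<r'$. Split the classes into $A=\{i:w_i\le\frac12\}$ and its complement $B$.

On $B$ we have $u_i=nq_i/2$, so $\sum_Bq_i^2=O(n^{-2})$. The probability that $X_{k+1}$ lies in $B$ and repeats an earlier value is at most $k\sum_Bq_i^2=O(1/n)$. Also $\E[u(X_{k+1});X_{k+1}\in B]=\frac n2\sum_Bq_i^2=O(1/n)$. Hence the total contribution of $B$ tends to zero in probability.

On $A$ we have $u_i=w_i\mu_i$, and the contribution is $2\sum_kD_k$ with
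\[
D_k=\sum_{i\in A}w_i\,(N_i(k)-\mu_i)\,I(X_{k+1}=i).
\]
Uniformly in $i$ and $k$,
\[
\E(N_i(k)-\mu_i)^2\le kq_i+(k-n)^2q_i^2=O(\mu_i),
\]
so $\E D_k^2=O(n^{-1}\sum_Au_i^2)=O(1/n)$. Next,
\[
H_k:=\E(D_k\mid X_1,\ldots,X_k)=\frac1n\sum_{i\in A}u_i\,(N_i(k)-\mu_i).
\]
Here $\var(nH_k)\le k\eta_n^2$ and $|\E\,nH_k|\le|k-n|\eta_n$, so $\E|H_k|=O(\eta_n/\sqrt n)$. Thus $\sum_k\E|H_k|=O(\eta_n)$, while the martingale sum $\sum_k(D_k-H_k)$ has variance $O(n^{-1/2})$. The claim follows.

\emph{Step 2: independent classes.} The counts $Z_i=N_i(K)$ are independent $\Pois(\mu_i)$ variables, and $\Lambda(K)=\sum_i(y_iZ_i+g_i(Z_i))$. We apply Lemma~\ref{lem:cell} to each class and use $|\prod z_i-\prod z_i'|\le\sum|z_i-z_i'|$ for numbers in the unit disc. For large $n$ this gives
\[
\Big|\E e^{\ii t\Lambda(K)}-\exp\int(e^{\ii ty}-1)\,\nu_n(dy)\Big|\le C_t\,\eta_n^{1/8}\int\tau^2d\nu_n\to0,
\]
which proves the first relation in \eqref{cf}. For the second, Lemma~\ref{lem:iid}(b) lets us replace $\sum_{k\le n}y(X_k)$ by $\sum_{k\le K}y(X_k)$, whose characteristic function is $\exp\sum_i\mu_i(e^{\ii ty_i}-1)$.

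We have $\int\tau\,d\nu_n=\sum_i\mu_iu_i=n\bar u$. Therefore \eqref{cf} and Theorem~\ref{thm:id} show that (i), (ii) and (iii) are equivalent when $V_n$ is bounded.

\emph{Step 3: each of (i)--(iii) forces $V_n=O(1)$.} For (iii) this is clear. Under (ii), the first term of $V_n$ is bounded by Lemma~\ref{lem:iid}(a). Tightness and independence also give $t_0>0$ such that
\[
\exp\Big\{-\sum_i\frac{\mu_i^2}{2}(1-\cos2tw_i)\Big\}\ge|\E e^{\ii tT_n^*}|\ge\frac12,\qquad 0\le t\le t_0,
\]
and then \eqref{avg} bounds the second term.

Now assume (i), and choose $t_0>0$ with $|\E e^{\ii tT_n}|\ge\frac12$ for all $n$ and all $t\in[0,t_0]$. Let $\kappa=\kappa(t_0)$ be as in \eqref{avg}, and fix $L>\kappa^{-1}\log2$. Suppose that $V_n>L$ along a subsequence.

Let $V_n(\beta)$ denote $V_n$ computed with $\beta b_n$ in place of $b_n$. For fixed $n$ it is continuous in $\beta$, because $\tau^2$ is Lipschitz, and it tends to $0$ as $\beta\to\infty$. So $V_n(\beta_n)=L$ for some $\beta_n>1$. Increasing $b_n$ preserves (N). Hence \eqref{cf} applies to $T_n/\beta_n$, with a corresponding measure $\tilde\nu_n$. Since $|\E e^{\ii tT_n/\beta_n}|\ge\frac12$ on $[0,t_0]$, we obtain
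\[
\limsup_n\int(1-\cos ty)\,\tilde\nu_n(dy)\le\log2,\qquad 0\le t\le t_0 .
\]
These integrals are bounded uniformly in $n$ and $t\le t_0$, since $\int\tau^2d\tilde\nu_n$ is bounded. Averaging over $t$ and using Fatou's lemma and \eqref{avg}, we get
\[
\kappa L\le\kappa\limsup_n\int\tau^2d\tilde\nu_n\le\log2 .
\]
This contradicts the choice of $L$.

\emph{Step 4: the null hypothesis.} The proof that (ii) is equivalent to (iii) did not use the particular form of $\ell_i$. So it remains to show that the two versions of (ii) are equivalent.

Now $\mu_i=1/(b_nw_i)$, and so $u_i=f(w_i)$ with $f(w)=b_n^{-1}\min(1,1/(2w))$. On $[\min_iw_i,\infty)$ we have $0\le f\le\eta_n$ and $|f'|\le2f$ almost everywhere. Therefore
\[
|u_i-u_j|\le2\eta_n|\tau(w_i-w_j)| .
\]
In particular $|\tau(w_i-w_j)|\le2|\tau(\ell_i-\ell_j)|$ once $\eta_n\le\frac18$. By Lemma~\ref{lem:iid}(a), either version of (ii) thus implies $n\,\E\tau^2(w(X_1)-w(X_2))=O(1)$. The two versions of $T_n^*$ differ by $2\sum_k(u(X_k)-\bar u)$. This variable has mean zero and variance $2n\,\E(u(X_1)-u(X_2))^2=O(\eta_n^2)$, which completes the proof.
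\end{proof}

From now on the null hypothesis is in force, so $\mu_i=np_i$, and we use Theorem~\ref{thm:crit} with $w_i$ in place of $\ell_i$.

We turn to the normalization in \eqref{rwlimit}. Let $\mathcal I_0$ be the class of all infinitely divisible laws. For $0<\la\le\infty$, let $\mathcal I_\la$ consist of the infinitely divisible laws whose mean is finite and nonpositive and whose L\'evy measure is carried by $[-1/(\sqrt2\la),\infty)$.

\begin{theorem}\label{thm:usual}
Let $m_n\to\infty$ and $n/\sqrt{m_n}\to\la\in[0,\infty]$.
\begin{enumerate}
\item[(a)] For arbitrary $p_n$, the sequence $(\chi_n^2-m_n)/\sqrt{2m_n}$ converges in distribution if and only if $W_n$ does. If $W_n\dto W$, then
\[
\frac{\chi_n^2-m_n}{\sqrt{2m_n}}\dto W+G_\la,\qquad W\text{ and }G_\la\text{ independent}.
\]
In particular, \eqref{rwlimit} holds if and only if $W_n\to0$ in probability.
\item[(b)] For the given sequence $m_n$, the laws of $W$ that arise from some choice of $p_n$ are exactly the members of $\mathcal I_\la$.
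\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $a_n=m$ and $b_n=b=\sqrt{2m}$. Then (N) holds, and by Theorem~\ref{thm:crit} we may replace the normalized statistic by $W_n+\Gamma_n$, where
\[
\Gamma_n=\sum_i2w_i\Big(P_i-\frac{\mu_i^2}{2}\Big)
\]
is independent of $W_n$. Since $\mu_iw_i=1/b$, the variable $\Gamma_n$ has mean $0$ and variance $1$, and
\begin{equation}\label{gamma}
\E e^{\ii t\Gamma_n}=\exp\Big\{\frac1m\sum_ik_t(2w_i)\Big\},\qquad k_t(y)=\frac{e^{\ii ty}-1-\ii ty}{y^2}.
\end{equation}
With $k_t(0)=-t^2/2$ and $k_t(\infty)=0$, the function $k_t$ is continuous on $[0,\infty]$. In all three cases $\E e^{\ii tG_\la}=\exp k_t(\sqrt2/\la)$.

Because $\Gamma_n$ is tight, either convergence in (a) implies that $W_n$ is tight. We show that this alone gives $\Gamma_n\dto G_\la$. Put
\[
h_n=\E\,w(X_1)=\frac m{nb}\to h:=\frac1{\sqrt2\la}\in[0,\infty],\qquad \xi=w(X_1)-h_n .
\]
Then $W_n$ is a sum of $n$ independent copies of $\xi$. By Lemma~\ref{lem:iid}(c), $n\,\E\tau(\xi)=O(1)$ and $n\,\P(|\xi|>\eps)=O(1)$ for each $\eps>0$. Since $\E\xi=0$ and $\xi>-h_n$,
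\[
n\,\E(\xi-1)^+=-n\,\E\tau(\xi)+n\,\E(-\xi-1)^+=O(1+h_n).
\]
Using $b\mu_iw_i=1$ and $\xi+h_n\le1+h_n+(\xi-1)^+$, we find
\[
\#\{i:|w_i-h_n|>\eps\}=bn\,\E[\xi+h_n;\,|\xi|>\eps]=O\big(b(1+h_n)\big)=O\Big(\sqrt m+\frac mn\Big)=o(m).
\]
So the exponent in \eqref{gamma} tends to $k_t(2h)$, that is, $\Gamma_n\dto G_\la$. The characteristic function of $G_\la$ has no zeros, and (a) follows from L\'evy's continuity theorem.

(b) Suppose that $W_n\dto W$. By Lemma~\ref{lem:iid}(c) and Theorem~\ref{thm:id}, $W\sim\ID(\gamma,s^2,\Pi)$, where $n\,\E\tau(\xi)\to\gamma$ and $n\,\E f(\xi)\to\int f\,d\Pi$ for $f$ as in \eqref{triplet}. This suffices if $\la=0$. If $\la>0$, then $\xi>-h_n$ shows that $\Pi$ is carried by $[-h,\infty)$. For $H>h+1$ put $\tau_H(y)=H\tau(y/H)$. For large $n$ we have $\E\tau_H(\xi)\le\E\xi=0$, so
\[
\gamma+\int(\tau_H-\tau)\,d\Pi\le0 .
\]
Let $H\to\infty$. Monotone convergence gives $\int_{y>1}y\,d\Pi<\infty$ and $\E W=\gamma+\int(y-\tau(y))\,d\Pi\le0$. Thus the law of $W$ belongs to $\mathcal I_\la$.

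For the converse, consider first
\begin{equation}\label{elem}
W=\sum_{j=1}^rz_j(Z_j-\pi_j)-\omega,\qquad z_j>-h,\quad\pi_j>0,\quad\omega\ge0,
\end{equation}
with independent $Z_j\sim\Pois(\pi_j)$. A class of weight $w$ has expected count $1/(bw)$, so we may specify $p_n$ through weights or expected counts. For large $n$ form the following groups.
\begin{itemize}
\item For $1\le j\le r$, group $j$ has $\lfloor\pi_jb(h_n+z_j)\rfloor$ classes of weight $h_n+z_j$. Its total expected count $\pi_{n,j}$ tends to $\pi_j$.
\item Group $0$ has $m_0=\lfloor\omega b\rfloor+1$ equiprobable classes with total expected count $\delta_n=1/(n(1+h_n))$.
\end{itemize}
These groups use $O(b(1+h_n))=o(m)$ classes. The other classes share equally the remaining expected count $n'=n-\delta_n-\sum_j\pi_{n,j}$. Let $w'$ be their common weight. The identity $\sum_i\mu_i(w_i-h_n)=0$ gives
\[
n'(w'-h_n)=\delta_nh_n-\frac{m_0}b-\sum_j\pi_{n,j}z_j\to-\omega-\sum_j\pi_jz_j .
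\]
The numbers $M_1,\ldots,M_r$ of observations in groups $1,\ldots,r$ converge jointly in law to $Z_1,\ldots,Z_r$. With probability tending to one group $0$ is empty, and then
\[
W_n=\sum_jz_jM_j+\Big(n-\sum_jM_j\Big)(w'-h_n).
\]
Hence $W_n\dto W$.

By a diagonal argument the set of attainable laws is weakly closed. It remains to see that the laws \eqref{elem} are dense in $\mathcal I_\la$. For $\la>0$, a member of $\mathcal I_\la$ has characteristic exponent
\[
-\ii\omega t-\frac{s^2t^2}2+\int(e^{\ii ty}-1-\ii ty)\,\Pi(dy),\qquad\omega\ge0,\quad\int\min(y^2,|y|)\,d\Pi<\infty .
\]
We approximate $\Pi$ by finitely supported measures on $(-h,\infty)$, and the Gaussian part by $z(Z-\pi)$ with $Z\sim\Pois(\pi)$, $\pi=s^2/z^2$ and $z\downarrow0$. For $\la=0$, every infinitely divisible law is a limit of laws of the form \eqref{elem} with $\omega$ of either sign. A positive shift $a$ is in turn the limit of $z(Z-\pi)$ with $\pi=a/|z|$ and $z\to-\infty$.
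\end{proof}

It remains to find what happens when (N) fails. Let $d\ge0$ be an integer and let $\alpha_1\ge\alpha_2\ge\cdots\ge0$ be summable. Define
\[
Y(d,\alpha)=\chi^2(d)+\sum_{j:\,\alpha_j>0}\frac{(Z_j-\alpha_j)^2}{\alpha_j}.
\]
Here $Z_j\sim\Pois(\alpha_j)$, $\chi^2(d)$ is chi-square with $d$ degrees of freedom (zero if $d=0$), and all variables are independent. The series converges because almost surely only finitely many $Z_j$ are nonzero.

\begin{theorem}\label{thm:all}
A nondegenerate law $F$ is the limit of $(\chi_n^2-a_n)/b_n$ for some $m_n$, $p_n$, $a_n$ and $b_n>0$ if and only if
\begin{enumerate}
\item[(a)] $F$ is infinitely divisible, or
\item[(b)] $F$ is the law of $(Y(d,\alpha)-a)/b$ for some $d$, $\alpha$, $a$ and $b>0$.
\end{enumerate}
For a given convergent sequence, (a) holds if \emph{(N)} holds, and (b) holds if \emph{(N)} fails. All these laws can be obtained with $m_n\to\infty$.
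\end{theorem}

\begin{proof}
Order the expected counts so that $\mu_1\ge\mu_2\ge\cdots$, and put $\mu_i=0$ for $i>m$. We first show that
\begin{equation}\label{profile}
\mu_{d+1}\to\infty\quad\text{and}\quad\sum_{j\ge1}|\mu_{d+1+j}-\alpha_j|\to0
\end{equation}
imply $\chi_n^2\dto Y(d,\alpha)$.

The number $R$ of observations outside the first $d+1$ classes is binomial with bounded mean. By the Poisson approximation of $R$ and \eqref{profile}, the vector $(N_{d+1+j})_{j\ge1}$ converges in total variation to $(Z_j)_{j\ge1}$. These classes contribute $\sum(N_i^2/\mu_i-2N_i)+\sum\mu_i$ to $\chi_n^2$, and only occupied classes enter the first sum. So their contribution converges in law to the series in $Y(d,\alpha)$.

Given these counts, the first $d+1$ classes contain a multinomial sample of size $n-R$ with probabilities $\mu_i/M$, where $M=\sum_{i\le d+1}\mu_i=n-O(1)$. If $\tilde\chi^2$ is the Pearson statistic of that sample, their contribution equals
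\[
\frac{n-R}{M}\,\tilde\chi^2+\frac{(n-R-M)^2}{M}.
\]
For each fixed value of $R$ all $d+1$ expected counts tend to infinity. The standardized count vector is then a sum of uniformly small iid vectors, and its covariance is an orthogonal projection of rank $d$. Lindeberg's theorem gives $\tilde\chi^2\dto\chi^2(d)$, and hence $\chi_n^2\dto Y(d,\alpha)$.

\emph{Sufficiency.} Take $n$ classes with expected counts $\alpha_j+n^{-2}$, $j\le n$, and divide the remaining probability equally among $d+1$ further classes. Then \eqref{profile} holds, which gives the laws in (b). The laws in (a) are given by Theorem~\ref{thm:usual} with $m_n=n^3$.

\emph{Necessity.} If (N) holds, apply Theorem~\ref{thm:crit}. Otherwise pass to a subsequence on which $b_n$ is bounded and $\mu_1$ is bounded away from zero. Then $(\chi_n^2-a_n)/\beta_n\to0$ in probability for every sequence $\beta_n\to\infty$. Theorem~\ref{thm:crit} applies at the scale $\beta_n$ and gives $\int\tau^2d\nu_n\to0$, that is,
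\[
\sum_i\mu_i\,\tau^2\Big(\frac1{\beta_n\mu_i}-c_n\Big)\to0,\qquad\sum_i\min\Big(\frac1{\beta_n},\frac{\mu_i}2\Big)^2\to0 .
\]
The term $i=1$ of the first sum shows that $c_n\to0$. The whole sum then shows that $\sum_i\mu_iI(\mu_i\le1/\beta_n)\to0$. The second sum gives $\#\{i:\mu_i\ge\eps\}=o(\beta_n^2)$ for each $\eps>0$. Since $\beta_n$ may grow arbitrarily slowly, we conclude that
\begin{equation}\label{compact}
\sup_n\#\{i:\mu_i\ge\eps\}<\infty\quad(\eps>0),\qquad\lim_{\eps\downarrow0}\limsup_n\sum_i\mu_iI(\mu_i<\eps)=0 .
\end{equation}

Along a further subsequence every $\mu_i$ converges in $[0,\infty]$. By \eqref{compact}, only finitely many of the limits are infinite, and $\lim_{J\to\infty}\limsup_n\sum_{i>J}\mu_i=0$. Since $\sum_i\mu_i=n$, at least one limit is infinite. Thus \eqref{profile} holds for some $d$ and summable $\alpha$, and $\chi_n^2\dto Y(d,\alpha)$.

If $d=0$ and $\alpha=0$, then with probability tending to one all observations fall in class $1$, and $F$ would be degenerate. In every other case $Y(d,\alpha)$ is nondegenerate, and (b) follows from the convergence of types theorem \citep{feller}.
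\end{proof}

\section{Discussion}

We first make explicit the answer in the case left open by \citet{rw}.

\begin{remark}
In Theorem~\ref{thm:usual}, suppose that $\var\,W_n$ is bounded. The measures $K_n(dy)=ny^2\,\P(\xi\in dy)$ then have bounded mass, and Lemma~\ref{lem:iid}(c) gives $\E e^{\ii tW_n}=\exp\int k_t\,dK_n+o(1)$. The function $k_t$ is continuous on $\mathbb R$ and vanishes at infinity, and the L\'evy--Khintchine representation is unique. Hence $(\chi_n^2-m)/\sqrt{2m}$ converges if and only if $K_n$ has a vague limit $K_\infty$. The limit has characteristic exponent $k_t(\sqrt2/\la)+\int k_t\,dK_\infty$.
\end{remark}

\begin{example}
Let $\la=\infty$. Give $\lfloor\sqrt{2m}\rfloor$ classes the expected count $1/\sqrt{2m}$, and make the others equiprobable. Then $\var\,W_n\to1$ and $K_\infty=\delta_1$. The limit is $G_\infty+Z-1$ with an independent $Z\sim\Pois(1)$. Both $S_n$ and $U_n$ contribute, and the limit is neither Gaussian nor Poissonian.
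\end{example}

\begin{example}\label{ex:hidden}
Give one class the probability $(nm)^{-2}$, and make the others equiprobable. Then $\var\,W_n\to\infty$, so (C) fails. With probability tending to one the small class is empty, and on that event $W_n=O(m^{-1/2})$. So \eqref{rwlimit} still holds, whereas normalization by the standard deviation of $\chi_n^2$ gives the limit $0$.
\end{example}

\begin{example}
Family (b) in Theorem~\ref{thm:all} is not contained in family (a). For $d=0$ and $\alpha=(\frac12,0,\ldots)$ we have $Y-\frac12=2Z_1(Z_1-1)$. This nonnegative integer variable takes the values $0$ and $4$ but not $8$. It is therefore not compound Poisson, and so not infinitely divisible.
\end{example}

Our theorems also give exact conditions for a Gaussian limit. Put $\sigma_n^2=2m+n^{-1}\var\,(1/p(X_1))$. By \eqref{moments}, $\sigma_n^2\sim\var\,\chi_n^2$ when $m\to\infty$.

\begin{cor}[Asymptotic normality]\label{cor:normal}\leavevmode
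\begin{enumerate}
\item[(a)] Given $b_n$, there exist $a_n$ with $(\chi_n^2-a_n)/b_n\dto\Norm(0,1)$ if and only if \emph{(N)} holds, $\int\tau^2d\nu_n\to1$ and $\nu_n(|y|>\eps)\to0$ for every $\eps>0$.
\item[(b)] Let $m\to\infty$. Then $(\chi_n^2-m)/\sigma_n\dto\Norm(0,1)$ if and only if
\[
\min\Big(\frac{\sqrt m}{n},\frac m{\sigma_n^2}\Big)\to0
\]
and, for every $\eps>0$,
\begin{equation}\label{lind}
\frac1{n\sigma_n^2}\sum_ip_i\Big(\frac1{p_i}-m\Big)^2I\Big(\Big|\frac1{p_i}-m\Big|>\eps n\sigma_n\Big)\to0 .
\end{equation}
\end{enumerate}
\end{cor}

\begin{proof}
(a) The variables $Y(d,\alpha)$ are bounded below, so (N) is necessary by Theorem~\ref{thm:all}. Now apply Theorem~\ref{thm:crit}.

(b) It suffices to consider subsequences on which $2m/\sigma_n^2\to\theta\in[0,1]$ and $n/\sqrt m\to\la$. Put $W_n'=(S_n-nm)/(n\sigma_n)$, so that $\var\,W_n'\to1-\theta$. Then $(\chi_n^2-m)/\sigma_n$ converges if and only if $W_n'$ has a limit $W'$, and its limit is the independent sum $W'+\sqrt\theta\,G_\la$. For $\theta>0$ this is Theorem~\ref{thm:usual}(a). For $\theta=0$ it follows from \eqref{moments} and Chebyshev's inequality.

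Fatou's lemma gives $\E W'^2\le1-\theta$. By comparing variances and using Cram\'er's decomposition theorem, we see that the sum is standard normal exactly when $W'\sim\Norm(0,1-\theta)$ and either $\theta=0$ or $\la=\infty$. For $\theta<1$, the Lindeberg--Feller theorem shows that $W_n'\dto\Norm(0,1-\theta)$ is equivalent to \eqref{lind}. For $\theta=1$ both statements hold trivially.
\end{proof}

We now compare these results with earlier ones. Sufficient conditions for normality with a growing number of classes were given by \citet{tumanyan}, \citet{steck}, \citet{holst} and \citet{morris}. Steck also found the Poissonian and degenerate limits for equiprobable classes. \citet{medvedev} studied limit laws when $n/m$ is bounded, and \citet{kruglov} proved multivariate and functional Gaussian limit theorems with $n\min_ip_i$ bounded away from zero.

The closest predecessor of this note is \citet{rw}, from which we took the decomposition into $S_n$ and $U_n$. Their Poissonian and Gaussian theorems are contained in the case $W=0$ of Theorem~\ref{thm:usual}(a). That theorem shows that their additional moment condition is unnecessary, and that the exact substitute for (C) is a weak law of large numbers.

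Since then, \citet{xzw} have developed an approximation theory for many classes under Lyapunov-type conditions. \citet{clq} proved asymptotic normality by martingale methods, under general sufficient conditions that allow $m$ to be much larger than $n$. \citet{kim} gave sufficient conditions for Poissonian and Gaussian limits, also under alternatives, for $U$-statistics from which the linear term $S_n$ has been removed. The conditions of Corollary~\ref{cor:normal} are necessary, so every sufficient condition for null normality of $\chi_n^2$ implies them. Example~\ref{ex:hidden} shows why a complete answer cannot be confined to normalization by the standard deviation. We know of no earlier determination of the classes of limit laws in Theorems~\ref{thm:usual}(b) and~\ref{thm:all}.

Several ingredients are classical. Passing from multinomial to independent Poisson counts is the standard device in this subject (see Steck and Morris). \citet{kudlaev} expresses weak limits of general decomposable statistics through limiting conditional laws of independent sums. The Poisson approximation of ties is familiar from the birthday problem \citep{bhj}. For a fixed number of classes, the laws $Y(d,\alpha)$ with finitely many nonzero $\alpha_j$ appear in \citet{yarnold}. What Theorem~\ref{thm:all} adds is that these laws and their infinite-series versions are the only possible exceptions to infinite divisibility.

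\begin{remark}
Theorems~\ref{thm:usual} and~\ref{thm:all} concern the null hypothesis. Under alternatives, Theorem~\ref{thm:crit} gives a complete answer when (N) holds. We have not classified the limits under alternatives for which (N) fails.
\end{remark}

\appendix

\section{Limit Theorems}

The first result is the classical criterion for convergence of infinitely divisible laws; see \citet[Theorem VII.2.9]{js}.

\begin{theorem}\label{thm:id}
Let $\gamma_n$ be real numbers and $\nu_n$ finite measures on $\mathbb R$ (an atom at $0$ plays no role). Every weak limit of the laws $\ID(\gamma_n,0,\nu_n)$ is infinitely divisible. They converge to $\ID(\gamma,s^2,\Pi)$ if and only if \eqref{triplet} holds.
\end{theorem}

For each $t_0>0$ there is $\kappa=\kappa(t_0)>0$ such that
\begin{equation}\label{avg}
\frac1{t_0}\int_0^{t_0}(1-\cos ty)\,dt=1-\frac{\sin t_0y}{t_0y}\ge\kappa\,\tau^2(y),\qquad y\in\mathbb R .
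\end{equation}
The next lemma collects standard facts on triangular arrays \citep[cf.][]{feller}. We prove it in the form that we use.

\begin{lemma}\label{lem:iid}
Let $\xi_n$ be random variables, $\xi_n'$ an independent copy of $\xi_n$, and $\Sigma_n(r)$ a sum of $r$ independent copies. Let $c_n$ satisfy $\E\tau(\xi_n-c_n)=0$.
\begin{enumerate}
\item[(a)] If one of the sequences
\[
n\inf_c\E\tau^2(\xi_n-c),\qquad n\,\E\tau^2(\xi_n-\xi_n'),\qquad n\,\E\tau^2(\xi_n-c_n)
\]
is bounded, then all three are. This is the case if $\Sigma_n(n)+Y_n$ is tight for some $Y_n$ independent of $\Sigma_n(n)$.
\item[(b)] If these sequences are bounded and $r_n=o(n)$, then $\Sigma_n(r_n)-r_nc_n\to0$ in probability.
\item[(c)] If $\Sigma_n(n)$ is tight, then $n\,\E\tau^2(\xi_n)$ and $n\,\E\tau(\xi_n)$ are bounded, and for each $t$
\[
\E e^{\ii t\Sigma_n(n)}=\exp\{n\,\E(e^{\ii t\xi_n}-1)\}+o(1).
\]
\end{enumerate}
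\end{lemma}

\begin{proof}
Let $\varphi_n$ be the characteristic function of $\xi_n$.

(a) The first sequence is at most the second, and the second is at most four times the third. Suppose that $\E\tau^2(\xi_n-c_n^*)\le v:=C/n$. Then $|\E\tau(\xi_n-c_n^*)|\le\sqrt v$ and $\P(|\xi_n-c_n^*|\le\frac12)\ge1-4v$. For large $n$, the nonincreasing function $c\mapsto\E\tau(\xi_n-c)$ is therefore negative at $c_n^*+3\sqrt v$ and positive at $c_n^*-3\sqrt v$. Hence $|c_n-c_n^*|\le3\sqrt v$ and $\E\tau^2(\xi_n-c_n)\le20v$.

Under the tightness assumption, $|\varphi_n|^n\ge\frac12$ on some interval $[0,t_0]$. There
\[
n\,\E\big(1-\cos t(\xi_n-\xi_n')\big)=n(1-|\varphi_n(t)|^2)\le\log4,
\]
and \eqref{avg} bounds the second sequence.

(b) Put $\eps_n=r_n\E\tau^2(\xi_n-c_n)\to0$. Outside an event of probability at most $\eps_n$, each copy of $\xi_n-c_n$ equals its truncation by $\tau$. The sum of the truncations has mean zero and variance $\eps_n$.

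(c) On some interval $[0,t_0]$ we have $|\varphi_n^n-1|\le\frac12$. By continuity, $\varphi_n=\exp(n^{-1}\operatorname{Log}\varphi_n^n)$ there, and so $n|\varphi_n-1|\le2$. The real part and \eqref{avg} bound $n\,\E\tau^2(\xi_n)$. Now use $|e^{\ii ty}-1-\ii t\tau(y)|\le C_t\tau^2(y)$. With $t=t_0$ it bounds $n\,\E\tau(\xi_n)$. It then gives $n|\varphi_n(t)-1|=O(1)$ for every $t$, which implies the last assertion.
\end{proof}

\section{An Inequality for a Single Class}

The following estimate separates the linear and quadratic parts of a Poisson count, whatever the size of its mean.

\begin{lemma}\label{lem:cell}
Let $Z\sim\Pois(\mu)$, $w>0$ and $y\in\mathbb R$. Suppose that $u=\mu\min(w,\frac12)\le\eta\le\frac1{16}$, and put $g(k)=wk(k-1)-2u(k-\mu)$. Then
\[
\Big|\E e^{\ii t(yZ+g(Z))}-\exp\Big\{\mu(e^{\ii ty}-1)+\frac{\mu^2}2(e^{2\ii tw}-1)\Big\}\Big|\le C_t\,\eta^{1/8}\big(\mu\tau^2(y)+u^2\big),
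\]
where $C_t$ depends only on $t$.
\end{lemma}

\begin{proof}
We may assume that $\mu>0$. All implied constants depend only on $t$. Put
\[
\rho=\eta^{1/4}\le\tfrac12,\qquad a=\mu\tau^2(y),\qquad z=e^{\ii ty},\qquad\varphi=\E z^Z=e^{\mu(z-1)} .
\]
Then $|z-1|=O(|\tau(y)|)$ and $\E|z^Z-\varphi|^2=1-|\varphi|^2=O(a)$.

\emph{Case $w\le\rho$.} Here $u=w\mu$ and $g(Z)=w\mu^2+Q$, where
\[
Q=w\big[Z(Z-1)-2\mu Z+\mu^2\big]=w\big[(Z-\mu)^2-Z\big].
\]
The Poisson factorial moments give
\[
\E z^ZQ=w\mu^2(z-1)^2\varphi=O(ua),\qquad\E Q^2=2u^2 .
\]
Using the first form of $Q$ for $\mu\le1$ and the second for $\mu>1$, we get
\[
\E Q^4=O\big(w^4(\mu^2+\mu^4)\big)=O(\rho^2u^2).
\]
The Cauchy--Schwarz inequality now yields $\E|Q|^3=O(\rho u^2)$ and $\E(z^Z-\varphi)Q^2=O(\rho u\sqrt a)$. Expanding $e^{\ii tQ}$ to second order,
\[
\E z^Ze^{\ii tQ}=\varphi\,(1-t^2u^2)+O\big(\rho(a+u^2)\big).
\]
On the other hand,
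\[
\exp\Big\{\frac{\mu^2}2(e^{2\ii tw}-1-2\ii tw)\Big\}=1-t^2u^2+O(\mu^2w^3+u^4)=1-t^2u^2+O(\rho u^2).
\]
Combining the last two displays and multiplying by $e^{\ii tw\mu^2}$ gives the bound.

\emph{Case $w>\rho$.} Here $u\le\mu\le u/\rho\le\rho^3$, so $\mu^3\le u^3/\rho^3\le\rho u^2$. We have
\[
g(0)=2u\mu,\qquad g(1)=-2u+O(\mu^2),\qquad g(2)=2w+O(\mu),
\]
and $\P(Z\ge3)\le\mu^3$. Therefore
\begin{align*}
\E z^Ze^{\ii tg(Z)}-\varphi&=2\ii tu\mu(1-z)+\frac{\mu^2}2z^2(e^{2\ii tw}-1)+O(\mu^3)\\
&=\frac{\mu^2}2(e^{2\ii tw}-1)+O\big(\mu^2|\tau(y)|+\mu^3\big).
\end{align*}
Since $\varphi=1+O(\mu)$, we also have
\[
\varphi\exp\Big\{\frac{\mu^2}2(e^{2\ii tw}-1)\Big\}-\varphi=\frac{\mu^2}2(e^{2\ii tw}-1)+O(\mu^3).
\]
Finally, $\mu^2|\tau(y)|=\sqrt{a\mu^3}\le u\sqrt{\rho a}\le\eta^{1/8}(a+u^2)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Pearson(1900)]{pearson}
Pearson, K., 1900. On the criterion that a given system of deviations from the probable in the case of a correlated system of variables is such that it can be reasonably supposed to have arisen from random sampling. \emph{Philos. Mag.} (5) 50, 157--175.
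\end{thebibliography}

\end{document}
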